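# Minimax Rates for Off-Policy Evaluation with an Estimated Behavior Policy in Deterministic Lipschitz MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the behavior policy can make importance sampling more accurate than using the true one. We ask whether the true policy is then worth anything, and answer the question for deterministic continuous control. The start state is fixed, and the dynamics, rewards and evaluation policy are Lipschitz. The behavior density is bounded below and $\alpha$-Hölder with $\alpha\ge1$. Nothing further is assumed about the distribution of visited states. Let $d_s$ and $d_a$ be the state and action dimensions, and let $d=d_s+d_a$. For every fixed horizon $L\ge2\lceil d_s/d_a\rceil+2$, we determine the minimax root mean squared error from $m$ trajectories up to logarithmic factors. It is $m^{-1/2-1/d}$ when the behavior policy is known, and $m^{-r}$ when it is not, where

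$$r=\min\Big\{\frac12+\frac1d,\ \ \frac{2(1+\alpha)(d+1)}{d(d+2\alpha+2)},\ \ \frac{1+\alpha}{d_s}\Big\}.$$

The two exponents agree exactly when $\alpha\ge d/2$. They do not depend on the horizon, although the constants do.

## 1 Introduction

In off-policy evaluation, trajectories collected by a *behavior policy* $\pi_b$ are used to estimate the expected return of an *evaluation policy* $\pi_e$. Ordinary importance sampling (OIS) reweights the observed returns using $\pi_b$. Hanna, Niekum and Stone (2019) showed that it is often better to replace $\pi_b$ by an estimate, a method they call regression importance sampling (RIS).

Their explanation is clearest in a deterministic environment, where the only randomness is the choice of actions. In a finite deterministic Markov decision process (MDP), full-history RIS returns the exact value once every trajectory has been seen, without ever using $\pi_b$. For continuous actions, Hanna et al. give a one-step illustration and experiments on simulated robots. They leave finite-sample theory open, as well as theory for a behavior policy of unknown parametric form.

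With continuous actions no trajectory is seen twice, which raises two questions. How much of the action-sampling error can be removed? Can that much be removed without knowing $\pi_b$? Comparisons of asymptotic variance (Hanna et al., 2019; Zhou et al., 2025) do not settle them, because the semiparametric efficiency bound of a deterministic environment with a fixed start is zero.

We answer both questions for Lipschitz deterministic MDPs whose behavior density is bounded below and at least Lipschitz. We give an estimator that never uses $\pi_b$, and we prove lower bounds that match its error up to logarithms once $L\ge2\lceil d_s/d_a\rceil+2$. If $\pi_b$ has $d/2$ derivatives, knowing it does not improve the exponent. With fewer, every method that discards it loses a power of $m$.

The sequential structure matters on both sides. Deterministic dynamics can make the state distribution singular, so the upper bound cannot assume a state density. The dynamics can also hide information, which produces a regime whose rate does not depend on the action dimension. To our knowledge, these are the first matching bounds for this problem.

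## 2 Preliminaries

This section defines the class of problems and the two risks that we compare.

### 2.1 Notation

The state and action spaces are $[0,1]^{d_s}$ and $[0,1]^{d_a}$, with $d_s,d_a\ge1$ and the maximum norm. A trajectory $H$ starts at $S_0=0$. For $t=0,\dots,L-1$, the agent draws $A_t$, receives $R_t(S_t,A_t)$, and moves to $S_{t+1}=T_t(S_t,A_t)$. The maps $R_t$ and $T_t$ are unknown, and any discount is absorbed into $R_t$. Policies are Markovian densities and may depend on $t$, which we suppress. The expected return of $\pi_e$ is $v(\pi_e)$.

The Hölder norm $\|\cdot\|_{C^\alpha}$ bounds all derivatives of order less than $\alpha$, together with the Hölder constant of the highest ones. Thus $C^1$ means Lipschitz. Fix $\alpha\ge1$ and $B\ge2$.

**Assumption 1.** The functions $T_t$, $R_t$ and $\pi_e$ are $B$-Lipschitz in $(s,a)$, and $|R_t|\le B$.

**Assumption 2.** As a function of $(s,a)$, the behavior density satisfies $\pi_b\ge1/B$ and $\|\pi_b\|_{C^\alpha}\le B$.

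An estimator receives $\pi_e$ and a set $\mathcal D$ of $m$ independent trajectories from $\pi_b$. Define

$$\mathcal E_{\rm est}(m)=\inf_{\hat v}\ \sup\ \Big(\mathbf E\big[(\hat v(\pi_e,\mathcal D)-v(\pi_e))^2\big]\Big)^{1/2},$$

where the supremum is over all MDPs and policies satisfying Assumptions 1 and 2. Define $\mathcal E_{\rm known}(m)$ in the same way for estimators that also receive $\pi_b$.

We write $x\lesssim y$ if $x\le C(\log m)^Cy$ for large $m$, with $C$ depending only on $(d_s,d_a,\alpha,B,L)$. We write $x\approx y$ if $x\lesssim y\lesssim x$. The symbols $O$ and $\Theta$ hide no logarithms.

### 2.2 Importance Sampling

Let $\omega_u=\pi_e(A_u|S_u)/\pi_b(A_u|S_u)$. OIS averages the return multiplied by $\prod_u\omega_u$. It is unbiased, and its worst-case root mean squared error over our class is $\Theta(m^{-1/2})$. RIS puts a fitted policy in the denominator. It does not use $\pi_b$, so its worst-case error is at least $\mathcal E_{\rm est}(m)$, however the policy is fitted.

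## 3 Sampling Error with Continuous Actions

This section explains informally where the three exponents come from.

**Gaps between samples.** Sampled state-action pairs are about $\ell=m^{-1/d}$ apart, so a Lipschitz model is accurate to about $\ell$. Importance sampling the model's residuals with the true $\pi_b$ leaves an error of $\ell/\sqrt m$.

**Hidden preferences.** An unknown $\pi_b$ may favor rewarding actions on a scale $h\ll\ell$. The reward varies by $h$ on this scale and the policy by $h^\alpha$, so the bias is $h^{1+\alpha}$. The preference shows only in pairs of samples within distance $h$. There are about $m^2h^d$ such pairs, and the model's error at a pair acts as noise of size $\ell$. Equating $h^{1+\alpha}$ with $\ell/\sqrt{m^2h^d}$ gives the second exponent.

**Hidden visitation.** The number of pairs near a state is proportional to the square of its visitation probability. Its contribution to the value is proportional to the first power. Below the scale $m^{-1/d_s}$, the data cannot convert one into the other. This gives the third exponent.

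## 4 Corrected Regression Importance Sampling

We now define an estimator, corrected RIS, and state its properties. Let

$$r_0=\frac12+\frac1d,\qquad r_1=\frac{2(1+\alpha)(d+1)}{d(d+2\alpha+2)},\qquad r_2=\frac{1+\alpha}{d_s},\qquad r=\min\{r_0,r_1,r_2\}.$$

Set $\ell=m^{-1/d}$. Let $K\ge0$ be the least integer for which $h=\ell2^{-K}$ satisfies $h^{1+\alpha}\le m^{-r}$.

### 4.1 Correcting the Estimated Weights

Split $\mathcal D$ evenly into a *pilot* fold, an *evaluation* fold, and folds indexed by $(i,u)$ for $0\le i\le d+1$ and $0\le u<L$.

**Step 1: fit a model and a rough policy.** Let $\hat T_t$ and $\hat R_t$ be $B$-Lipschitz interpolants of the pilot data, with the same ranges as $T_t$ and $R_t$. Starting from $\hat V_L=0$, set

$$\hat Q_t=\hat R_t+\hat V_{t+1}\circ\hat T_t,\qquad \hat V_t(s)=\int\pi_e(a|s)\hat Q_t(s,a)\,da.$$

The residual $\delta_t=R_t(S_t,A_t)+\hat V_{t+1}(S_{t+1})-\hat Q_t(S_t,A_t)$ is observed on every trajectory. Telescoping gives

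$$v(\pi_e)=\hat V_0(0)+\sum_{t}\mathbf E\Big[\delta_t\prod_{u\le t}\omega_u\Big].\tag{1}$$

For each step and state $s$, take the smallest dyadic cube containing $s$ that holds at least $x^{-d_a-2}$ pilot states from that step, where $x$ is its side. Let $\tilde\pi(\cdot|s)$ be the histogram of the corresponding actions, with bins of side $x$, clipped to $[1/B,B]$. Let $\tilde\omega_u$ be $\omega_u$ with $\tilde\pi$ in place of $\pi_b$.

**Step 2: estimate the policy at several resolutions.** Let $P_b$ be the $L^2$ projection onto functions of $a$ that are polynomials of degree less than $\alpha$ on each dyadic bin of side $b$. Write $P_b(a,a')$ for its kernel. For $k=0,\dots,K$, Lemma 1 in Appendix A computes local weights $w_j(s)$ and a bandwidth $b(s)$ from the step-$u$ states of fold $(i,u)$. For $i\ge1$, set

$$\hat q^{(i)}_{u,k}(a|s)=\sum_jw_j(s)P_{b(s)}(a,A^j_u),\qquad \hat z^{(i)}_{u,k}=\frac{\hat q^{(i)}_{u,k}-\hat q^{(i)}_{u,k-1}}{\tilde\pi},\qquad \hat q^{(i)}_{u,-1}=\tilde\pi,$$

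where $j$ runs over the trajectories of that fold. Larger $k$ gives less bias and more variance.

**Step 3: expand the weight.** Fix $t$. For an evaluation trajectory, let $Y=\delta_t\prod_{u\le t}\tilde\omega_u$ and

$$\hat G=\sum_{p=0}^{d+1}(-1)^p\sum_{0\le u_1\le\dots\le u_p\le t}\ \ \sum_{k_1+\dots+k_p\le K}\ \prod_{i=1}^p\hat z^{(i)}_{u_i,k_i}(A_{u_i}|S_{u_i}).$$

This is a truncated series for $\prod_{u\le t}\omega_u/\tilde\omega_u$. All time steps share one resolution budget $K$, which keeps the horizon out of the exponent.

**Step 4: correct the leading omitted term.** For $u\le t$, let $Y_u=\delta_t\prod_{u'=u}^t\tilde\omega_{u'}\big/\tilde\pi(A_u|S_u)$. Using the level-$K$ weights of fold $(0,u)$, set

$$\hat\Gamma_u(s,a)=\sum_jw_j(s)P_{b(s)}(a,A_u^j)\,Y_u^j,$$

$$C_u=\Big(\prod_{u'<u}\tilde\omega_{u'}\Big)\Big[\hat\Gamma_u(S_u,A_u)-\int\hat q^{(1)}_{u,K}(a|S_u)\hat\Gamma_u(S_u,a)\,da\Big].$$

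Estimate the $t$-th expectation in (1) by the average of $Y\hat G-\sum_{u\le t}C_u$ over the evaluation fold. Add these estimates to $\hat V_0(0)$ and clip the result to $[-LB,LB]$.

### 4.2 Theoretical Properties

The proofs are in the appendices.

**Theorem 1 (upper bounds).** *Under Assumptions 1 and 2, for every $\alpha\ge1$ and every fixed $L$, corrected RIS has root mean squared error $\lesssim m^{-r}$. Moreover, $\mathcal E_{\rm known}(m)\lesssim m^{-r_0}$.*

**Theorem 2 (minimax rates).** *If $\alpha\ge1$ and $L\ge2\lceil d_s/d_a\rceil+2$ are fixed, then*

$$\mathcal E_{\rm known}(m)\approx m^{-r_0},\qquad \mathcal E_{\rm est}(m)\approx m^{-r}.$$

**Corollary 1.** *Under the conditions of Theorem 2:*

1. *$\mathcal E_{\rm est}\approx\mathcal E_{\rm known}$ if and only if $\alpha\ge d/2$.*
2. *If $1+\alpha>\max\{d^2/(2d+4),\,d_s/2\}$, corrected RIS beats OIS by a power of $m$ in worst-case error. Under the reverse strict inequality, OIS beats every estimator that ignores $\pi_b$ by a power of $m$.*
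3. *For $\alpha=1$, the exponent is $r=\frac{4(d+1)}{d(d+4)}$ if $d_s\le d_a+2$, and $r=2/d_s$ otherwise.*

*Proof.* The exponent $r_1$ increases strictly with $\alpha$ and equals $r_0$ at $\alpha=d/2$. Also, $r_2>r_0$ when $\alpha\ge d/2$. This proves the first claim. The others follow by solving $r>1/2$ and $r_1\le r_2$. ∎

The table evaluates these formulas at the dimensions of the continuous tasks of Hanna et al. It describes our worst-case class and makes no prediction about those tasks.

| $(d_s,d_a)$ | Exponent, known $\pi_b$ | Exponent, unknown Lipschitz $\pi_b$ | $r>1/2$ when | $r=r_0$ when |
|---|---|---|---|---|
| $(4,2)$ | $2/3$ | $7/15$ | $\alpha>5/4$ | $\alpha\ge3$ |
| $(15,3)$ | $5/9$ | $2/15$ | $\alpha>71/10$ | $\alpha\ge9$ |
| $(26,6)$ | $17/32$ | $1/13$ | $\alpha>239/17$ | $\alpha\ge16$ |

The loss is not caused by poor coverage. In our lower bounds, $\pi_b$ differs from $\pi_e$ at no more than one step, and $\pi_b/\pi_e\to1$ uniformly.

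## 5 Related Work

The benefit of estimating a known sampling distribution was established in causal inference (Hirano et al., 2003) and Monte Carlo integration (Henmi et al., 2007). Hanna et al. (2019) brought it to MDPs. Zhou et al. (2025) give bias-variance expansions for history-dependent policy estimates and extend them to nonparametric ones. Kallus and Uehara (2020) derive efficiency bounds. These results concern the $m^{-1/2}$ scale. For Lipschitz systems, Fonteneau et al. (2010) avoid $\pi_b$ by stitching transitions together, with a bias bound proportional to the gaps between samples.

For a single integral with a known sampling density, the rate $m^{-1/2-1/d}$ goes back to Bakhvalov (1959). Control variates attain it from independent samples (Blanchet et al., 2023; Leluc et al., 2025). Our known-policy bound combines that idea with the doubly robust estimator (Jiang and Li, 2016; Thomas and Brunskill, 2016), and serves as the benchmark.

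The closest work with an unknown density also treats a single integral. Delyon and Portier (2016) beat $m^{-1/2}$ when the density has more than $3d/4$ derivatives. Holzmann and Meister (2024) need no density smoothness and obtain bias of order $m^{-1/d}$ for Lipschitz integrands. Both assume a design density bounded below, which state distributions need not have.

For noisy one-step problems, Robins et al. (2009, 2017) obtain minimax rates with higher-order influence functions when the covariate density is sufficiently smooth. Step 3 adapts their truncated multiresolution expansions. Step 4 uses separately fitted, undersmoothed estimates, as in Newey and Robins (2018). Rough designs are known to slow the estimation of other functionals (Aronow and Lopatto, 2026; Hou and Li, 2026). Our lower bounds have no observation noise and no freely chosen design, so both effects must be produced by Lipschitz maps whose values are observed exactly.

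## 6 Discussion and Future Work

Recording action probabilities can change the rate of convergence, even when $\pi_b$ is very close to $\pi_e$. This is compatible with the results of Hanna et al., whose variance theorem assumes a correctly specified parametric policy class.

Our results have several limits. The constants can grow exponentially with $L$. Corrected RIS uses $\alpha$, $B$ and sample splitting, and we have not tested it empirically. We do not show that maximum-likelihood RIS attains the same rates. The lower bounds use time-dependent dynamics. The exact rates for $\alpha<1$, for smoother dynamics, and for shorter horizons are not determined here.

## 7 Conclusion

We determined the minimax rate of off-policy evaluation, up to logarithms, in deterministic Lipschitz MDPs with a sufficiently long fixed horizon and a behavior density of smoothness $\alpha\ge1$ that is bounded below. An estimated behavior policy can match the rate of the true one exactly when $\alpha\ge d/2$.

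## A Local Averaging under an Arbitrary State Distribution

This appendix constructs the weights of Step 2. They must reproduce polynomials without relying too heavily on any one sample. We use barycentric spanners (Awerbuch and Kleinberg, 2004) and a compression argument (Littlestone and Warmuth, 1986).

To break up atoms, give every trajectory an independent uniform label in $[0,1]$. In Appendices A and B, $s$ denotes a state together with its label, and $\mu$ is the law of this pair at the step under discussion. Distances refer only to the state.

**Lemma 1.** *Let $s_1,\dots,s_{m'}$ be independent draws from $\mu$, with $m'=\Theta(m)$, and let $\lambda=2^{-dk}$. From these points alone one can compute weights $w_j(s)$, a dyadic bandwidth $b(s)$, and a radius $\rho(s)\in[b(s),1]$ such that:*

*(a) $\sum_j|w_j(s)|\lesssim1$ and $\max_j|w_j(s)|\le2b(s)^{d_a}/\lambda$.*

*(b) $|\sum_jw_j(s)F(s_j)-F(s)|\lesssim\|F\|_{C^\beta}\,\rho(s)^\beta$ for functions $F$ of the state and $\beta\in\{1,\alpha\}$.*

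*With probability $1-O(m^{-3})$, also:*

*(c) $\int|w_j|\,d\mu\lesssim1/m$ for every $j$.*

*(d) $\mu\{\rho>x\}\lesssim(\lambda x^{-d}+x^{-d_s})/m$ for every $x>0$.*

*Proof.* **One group of $M$ points.** Form a tree by splitting the state cube dyadically $\lceil\log_2m\rceil$ times and then halving the label interval $\lceil\log_2m\rceil$ times. Each leaf has mass at most $1/m$. Let $\phi(s)\in\mathbb R^D$ list the monomials in the state of degree less than $\alpha$.

In each node $Q$, consider the vectors $\phi(s_j)$ of the group's points in $Q$. Select from them a basis of their span with maximal volume. Say that $Q$ *covers* $s\in Q$ if $\phi(s)$ is a combination of this basis with coefficients in $[-1,1]$. By Cramer's rule, $Q$ covers every group point in $Q$.

Fix $Q$ and a set of at most $D$ indices. The part of $Q$ that these indices leave uncovered does not depend on the other points. If its mass exceeds $C\log m/M$, the probability that all other points miss it is at most $m^{-C/2}$. There are polynomially many nodes and index sets. So, outside an event of arbitrarily small polynomial probability, the uncovered part of every node has mass $\lesssim1/M$.

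For a query $s$, use the coefficients from the deepest node covering $s$, and let $\rho'(s)$ be the side of that node's state cube. If there is no such node, use zero coefficients and $\rho'(s)=1$. Taylor's theorem gives (b) with $\rho'$ in place of $\rho$. Summing the uncovered masses at one level gives

$$\mu\{\rho'>x\}\lesssim x^{-d_s}/M,\tag{2}$$

which is trivial for $x<1/m$. A query uses $Q$ only if $Q$ is a leaf or the query is uncovered in a child of $Q$. Each point lies in $O(\log m)$ nodes. Hence the queries that use a given point have mass $\lesssim1/M$.

**Averaging groups.** For each $N=1,2,4,\dots\le m'$, split the sample into $N$ groups of size $\lfloor m'/N\rfloor$, and apply the construction to each. Let $b_N$ be the least power of two that is at least $(\lambda/N)^{1/d_a}$.

Given $s$, take the largest $N$ for which at least half of the groups have $\rho'(s)\le b_N$. Average the coefficients of those groups and set $\rho=b=b_N$. If no $N$ qualifies, use the single group, with $b=b_1$ and $\rho=\rho'$.

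Claims (a) and (b) follow, since $|w_j|\le2/N$. Each $N$ contributes $\lesssim(2/N)(N/m)$ to $\int|w_j|\,d\mu$, which gives (c).

For $x\ge b_1$, (d) follows from (2). For $x<b_1$, let $N$ be the least power of two with $b_N\le x$. Then $N=\Theta(\lambda x^{-d_a})$ and $b_N=\Theta(x)$. If $N>m'$, the bound is trivial. Otherwise $\rho>x$ implies that this $N$ does not qualify. By (2) and Markov's inequality, that has probability $\lesssim x^{-d_s}N/m\lesssim\lambda x^{-d}/m$. ∎

The projection $P_b$ is uniformly bounded on $L^1$, $L^2$ and $L^\infty$. Its kernel is $O(b^{-d_a})$ and vanishes between different bins. It satisfies $\|P_bF-F\|_\infty\lesssim b^\beta\|F\|_{C^\beta}$ for $\beta\in\{1,\alpha\}$.

**Lemma 2.** *Condition on points $s_j$ satisfying Lemma 1, and draw $A_j\sim\pi_b(\cdot|s_j)$ independently. Let $\hat q(a|s)=\sum_jw_j(s)P_{b(s)}(a,A_j)$, with mean $q$. Then $|q-\pi_b|\lesssim\rho^\alpha$ and $\mathbf E\hat q^2\lesssim2^{dk}$ pointwise. For every fixed $\varphi$,*

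$$\operatorname{Var}\Big(\iint\varphi\,\hat q\,da\,d\mu\Big)\lesssim\frac1m\iint\varphi^2\,da\,d\mu.\tag{3}$$

*Proof.* The first claim follows from (b) and the approximation property of $P_b$. By (a), the pointwise variance is $\lesssim\sum_jw_j^2b^{-d_a}\lesssim1/\lambda$.

The integral in (3) is a sum of the independent variables $\int w_j(s)[P_{b(s)}\varphi(s,\cdot)](A_j)\,d\mu(s)$. By Cauchy–Schwarz, the $j$-th has second moment at most

$$B\int|w_j|\,d\mu\cdot\int|w_j(s)|\,\|\varphi(s,\cdot)\|_2^2\,d\mu(s).$$

Sum over $j$ using (c) and (a). ∎

## B Corrected RIS Attains the Rate

This appendix proves Theorem 1.

### B.1 Definitions and Preliminary Bounds

The choice of $K$ gives

$$m^{-1/d_s}\lesssim h,\qquad \ell\,m^{-1/(d+2)}\lesssim h,\qquad \ell^22^{dK}/m\lesssim m^{-2r}.\tag{4}$$

For $K=0$, these follow from $h=\ell$ and $r\le r_0$. For $K\ge1$, we have $h=\Theta(m^{-r/(1+\alpha)})$ and $2^{dK}=1/(mh^d)$. The first bound is then $r\le r_2$, and the third is $r\le r_1$. The second holds because $\alpha\ge1$ implies $\frac{r_1}{1+\alpha}-\frac1d\le\frac{d-2}{d(d+4)}\le\frac1{d+2}$.

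Errors are larger in rarely visited regions. We track this with one random variable per trajectory.

**Lemma 3.** *With probability $1-O(m^{-3})$ over the pilot fold, there is a function $\theta_0(H)\in[1/m,1]$ of a fresh trajectory such that $\Pr(\theta_0>x)\lesssim1/(mx)$ and, for all $t$,*

$$|\delta_t|\lesssim\theta_0^{1/d},\qquad \sup_a|\tilde\pi(a|S_t)-\pi_b(a|S_t)|\lesssim\theta_0^{1/(d+2)}.$$

*Proof.* By Chernoff's bound and a union bound, every dyadic state cube or state-action cube of side at least $1/m$ has probability $\lesssim(1+\text{its pilot count})/m$.

The residual $\delta_t$ is a Lipschitz function of $(S_t,A_t)$ that vanishes at the pilot points. So $|\delta_t|\lesssim x_t$, where $x_t$ is the distance to the nearest pilot point. Summing over empty cubes gives $\Pr(x_t>x)\lesssim x^{-d}/m$.

Let $y_t$ be the side of the cube used by $\tilde\pi$ at $S_t$. Given the pilot states at step $t$, each histogram bin has expected count at least $y_t^{-2}/B$. Bernstein's inequality, a union bound, and the Lipschitz property of $\pi_b$ give an error $\lesssim y_t$. Summing over cubes of side $x$ with fewer than $x^{-d_a-2}$ points gives $\Pr(y_t>x)\lesssim x^{-d-2}/m$.

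Take $\theta_0=\max_t\max\{1/m,\,x_t^d,\,y_t^{d+2}\}$. ∎

Condition on the pilot fold and on the labeled step-$u$ states of each fold $(i,u)$. Let $\theta(H)$ be the least number in $[\theta_0,1]$ such that every level-$k$ radius met along $H$ is at most

$$\varrho_k=2^{-k}\theta^{1/d}+\theta^{1/d_s},\qquad k=0,\dots,K.$$

Lemmas 1(d) and 3 give $\Pr(\theta>x)\lesssim1/(mx)$. Integrating this tail gives the first of the following bounds:

$$\mathbf E\theta^p\lesssim m^{-\min(p,1)},\qquad \frac1m\sum_j\mathbf E[\theta_0^p\mid S_u=s_j]\lesssim m^{-\min(p,1)}.\tag{5}$$

In the second, $j$ runs over fold $(0,u)$. It holds for the finitely many $p$ used below by Bernstein's inequality, since that fold is independent of the pilot. All these events hold together with probability $1-O(m^{-2})$. The estimate is clipped and $r\le1$, so we may ignore their complement.

We repeatedly use a consequence of (5). If $F(\theta)$ is a sum of boundedly many terms $c\,\theta^p$ with $0\le c\lesssim1$, then

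$$\mathbf EF(\theta)\lesssim F(1/m)+1/m.\tag{6}$$

Products of powers of $\theta$ and the $\varrho_k$ are within constant factors of such sums. At $\theta=1/m$, (4) gives $\varrho_k\lesssim\ell2^{-k}$.

**Known behavior policy.** Estimate each expectation in (1) by its average over the evaluation fold, and clip. Before clipping, the estimate is unbiased with variance $\lesssim\mathbf E\theta^{2/d}/m\lesssim m^{-2r_0}$. This proves the second claim of Theorem 1.

### B.2 Bias

Fix $t$ and let $z_u=\pi_b(A_u|S_u)/\tilde\pi(A_u|S_u)-1$. The target is $\mathbf E[Y\prod_{u\le t}(1+z_u)^{-1}]$. Since $1+z_u\ge B^{-2}$, Taylor's theorem gives

$$\prod_{u\le t}(1+z_u)^{-1}=\sum_{p=0}^{d+1}(-1)^p\sum_{u_1\le\dots\le u_p}z_{u_1}\cdots z_{u_p}+O\big(\max_u|z_u|^{d+2}\big).$$

The remainder contributes $\lesssim\mathbf E\theta\lesssim1/m$.

Write $q^{(i)}_{u,k}$ and $z^{(i)}_{u,k}$ for the means of the functions in Step 2. In the $i$-th factor of each product, substitute

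$$z_u=\sum_{k=0}^Kz^{(i)}_{u,k}+z^{(i)}_{u,\infty},\qquad z^{(i)}_{u,\infty}=\frac{\pi_b-q^{(i)}_{u,K}}{\tilde\pi}.$$

By Lemmas 2 and 3, every term on the right is $\lesssim\theta^{1/(d+2)}$. Moreover, $|z^{(i)}_{u,k}|\lesssim\varrho_k^\alpha$ for $1\le k\le K$, and $|z^{(i)}_{u,\infty}|\lesssim\varrho_K^\alpha$.

Different factors use different folds. Hence the products with $\sum_i k_i\le K$ sum to exactly $\mathbf E[\hat G\mid H]$. Put $p_*=1/d+1/(d+2)$. The omitted products are of three kinds.

1. *At least two factors, one with index $\infty$.* The contribution is $\lesssim\mathbf E[\theta^{p_*}\varrho_K^\alpha]\lesssim h^{1+\alpha}+1/m$, by (6) and (4).
2. *Finite indices with $\sum_i k_i>K$.* At least two indices are positive. The contribution is $\lesssim\mathbf E[\theta^{1/d}\prod_{k_i>0}\varrho_{k_i}^\alpha]\lesssim\ell^{1+\alpha}h^\alpha+1/m\lesssim h^{1+\alpha}+1/m$.
3. *The single factors $-z^{(1)}_{u,\infty}$.* We now show that $-C_u$ accounts for these.

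Let $e_u=\pi_b-q^{(1)}_{u,K}$ and

$$\Gamma_u(s,a)=\frac{\pi_e(a|s)}{\pi_b(a|s)}\,\mathbf E_{\pi_e}[\delta_t\mid S_u=s,A_u=a].$$

The function $\Gamma_u$ is Lipschitz, by backward induction from Assumptions 1 and 2. Define

$$I_u=\mathbf E\Big[\delta_t\Big(\prod_{u'\le t}\omega_{u'}\Big)\frac{e_u}{\pi_b}(A_u|S_u)\Big]=\mathbf E\Big[\Big(\prod_{u'<u}\omega_{u'}\Big)\int e_u(a|S_u)\Gamma_u(S_u,a)\,da\Big].$$

In the first expression, replacing $\pi_b$ by $\tilde\pi$ in any of the denominators costs $\lesssim\mathbf E[\theta^{p_*}\varrho_K^\alpha]$, as in case 1. Replacing all of them gives $\mathbf E[Yz^{(1)}_{u,\infty}]$. Replacing only those with $u'<u$ gives $\mathbf EC_u$, except that $\mathbf EC_u$ has $\bar\Gamma_u=\mathbf E\hat\Gamma_u$ in place of $\Gamma_u$.

If $Y_u$ were computed with $\pi_b$, then $\pi_b(a|s)\mathbf E[Y_u\mid s,a]$ would equal $\Gamma_u(s,a)$. Using $\tilde\pi$ changes $Y_u$ by $\lesssim\theta_0^{p_*}$. Lemma 1(b) and the properties of $P_b$ therefore give

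$$\int|\bar\Gamma_u-\Gamma_u|(S_u,a)\,da\lesssim\varrho_K+\sum_j|w_j(S_u)|\,\mathbf E[\theta_0^{p_*}\mid S_u=s_j].$$

Multiply by $\sup_a|e_u|\lesssim\varrho_K^\alpha$ and take expectations. The first term gives $\mathbf E\varrho_K^{1+\alpha}\lesssim h^{1+\alpha}+1/m$.

For the second, bound $\varrho_K^\alpha$ by a constant times $2^{-K\alpha}\theta^{\alpha/d}+\theta^{\alpha/d_s}$. Apply $x^py^{p_*}\le x^{p+p_*}+y^{p+p_*}$ to each power, followed by Lemma 1(a), Lemma 1(c) and (5). The result is $\lesssim m^{-p_*}h^\alpha+1/m\lesssim h^{1+\alpha}+1/m$.

The total bias is thus $\lesssim h^{1+\alpha}+1/m\lesssim m^{-r}$.

### B.3 Variance

The estimator is a sum of $\lesssim1$ averages, so we bound each separately. Let $\mathcal F$ denote the data in all folds $(i,u)$. The average of a statistic $U$ over the evaluation fold has variance

$$\lesssim\mathbf EU^2/m+\operatorname{Var}(\mathbf E[U\mid\mathcal F]).$$

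**Terms of $Y\hat G$.** Let $U=Y\prod_i\hat z^{(i)}_{u_i,k_i}$. Lemma 2 and independence give

$$\mathbf EU^2\lesssim\mathbf EY^2\prod_i2^{dk_i}\lesssim\ell^22^{dK}.$$

Apply the Efron–Stein inequality to $\mathbf E[U\mid\mathcal F]$, resampling one fold at a time. With the other folds fixed, this quantity equals $\iint\varphi\,\hat z^{(i)}_{u_i,k_i}\,da\,d\mu$. Here $\varphi$ is $\pi_b$ times the conditional mean of the remaining factors given $(S_{u_i},A_{u_i})$. By (3) and Jensen's inequality, each fold contributes $\lesssim\ell^22^{dK}/m$.

**The corrections.** Let $y_j=\mathbf E[Y_u^2\mid S_u=s_j]$. Separating the mean and variance of $\hat\Gamma_u$ and using Lemma 1(a) gives $\mathbf E\int\hat\Gamma_u(s,a)^2da\lesssim2^{dK}\sum_j|w_j(s)|y_j$. By Lemma 1(c) and (5),

$$\mathbf E\iint\hat\Gamma_u^2\,da\,d\mu\lesssim\ell^22^{dK}.\tag{7}$$

Given $\hat\Gamma_u$, the integral in $C_u$ equals $\sum_jw_j(S_u)[P_b\hat\Gamma_u(S_u,\cdot)](A_u^j)$, with the weights and actions of fold $(1,u)$. Its second moment is $\lesssim\int\hat\Gamma_u(S_u,a)^2da$. Hence $\mathbf EC_u^2\lesssim\ell^22^{dK}$.

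Finally, for a bounded function $W$,

$$\mathbf E[C_u\mid\mathcal F]=\iint W(s)\,\big(\pi_b-\hat q^{(1)}_{u,K}\big)\,\hat\Gamma_u\,da\,d\mu.$$

Its expected variance given $\hat\Gamma_u$ is $\lesssim\ell^22^{dK}/m$, by (3) and (7). Its mean given $\hat\Gamma_u$ is a sum of independent terms of size $\lesssim|Y_u^j|/m$, by Lemma 1(c). That sum has variance $\lesssim\ell^2/m$.

By (4), the total variance is $\lesssim m^{-2r}$. This completes the proof of Theorem 1. ∎

## C The Rates Cannot Be Improved

This appendix proves the lower bounds in Theorem 2.

### C.1 Common Set-up

Let $n=\lceil d_s/d_a\rceil$ and $\kappa=(\log m)^{-5}$. The evaluation policy is uniform. The first $n$ transitions copy action coordinates into the state, so that $S_n$ is uniform. Except where specified, $\pi_b$ is uniform, rewards are zero, and later transitions keep the state fixed.

We use the method of two priors (Tsybakov, 2009, Section 2.7). Suppose that two priors each give probability $1-o(1)$ to our class, and that their data distributions are at total variation distance $o(1)$. Suppose also that they place $v(\pi_e)$, with probability $1-o(1)$, in two intervals a distance $\Delta$ apart. Then the minimax error is at least a constant times $\Delta$.

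Two constructions use the following tree of cubes. The *core* of a cube $Q$ of side $h_Q$ is the concentric cube of side $(1-1/\log m)h_Q$. Halving the core in each coordinate gives the children of $Q$. After $O(\log m)$ levels, the cores of the leaves still fill a constant fraction of the volume. Let $\chi_Q$ take values in $[0,1]$, equal one on the core, vanish outside $Q$, and have Lipschitz constant $O(\log m/h_Q)$.

### C.2 Gaps between Samples

**Proposition 1.** *$\mathcal E_{\rm est}(m)\ge\mathcal E_{\rm known}(m)\gtrsim m^{-r_0}$.*

*Proof.* Partition $[0,1]^d$ into at least $2m$ cubes of side $\Theta(m^{-1/d})$. On each, let $R_n$ be a tent of height $\Theta(m^{-1/d})$ with an independent random sign. At least $m$ cubes contain no sample. The posterior variance of $v(\pi_e)$ is therefore at least a constant times $m\cdot m^{-2-2/d}$. ∎

### C.3 Hidden Preferences

Rewards are observed exactly, so the prior itself must supply the noise. The next lemma lets us move a perturbation from one random coefficient to another.

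**Lemma 4.** *Let $Z$ have independent standard Laplace coordinates, and let $\Phi$ be a matrix. Let the vectors $\beta_c$ have disjoint supports and $\|\beta_c\|_1\le1$. Tilt the law of $Z$ by the density $\prod_c(1+\langle\beta_c,\operatorname{sgn}Z\rangle)$. The resulting law of $\Phi Z$ depends on the $\beta_c$ only through the vectors $\Phi\beta_c$. Its Kullback–Leibler divergence from the untilted law is at most $\sum_c\|\beta_c\|_2^2$.*

*Proof.* A Laplace variable satisfies $\mathbf E[\operatorname{sgn}(Z)e^{\mathrm ixZ}]=\mathrm ix\,\mathbf Ee^{\mathrm ixZ}$. Tilting therefore multiplies the characteristic function of $\Phi Z$ at $x$ by $\prod_c(1+\mathrm i\langle x,\Phi\beta_c\rangle)$. The tilting density has second moment $\prod_c(1+\|\beta_c\|_2^2)$. Jensen's inequality and data processing give the divergence bound. ∎

**Proposition 2.** *If $r_1<r_0$, then $\mathcal E_{\rm est}(m)\gtrsim m^{-r_1}$.*

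*Proof.* **The priors.** Partition $[0,1]^d$ into root cubes of side $h_0=1/\lceil m^{1/d}\rceil$. Grow the tree from each root until the leaves have side $h=\Theta(m^{-r_1/(1+\alpha)}/\log m)$. Here $h\ll h_0$, because $r_1<r_0$ means $\alpha<d/2$. Let $h_i$ be the side at level $i$.

Fix a nonzero smooth function $\psi$ supported in $[1/4,3/4]^d$, with $|\psi|\le1$, whose integral over the last coordinate vanishes identically. Let $\psi_c$ be its rescaling to leaf $c$. Let $\varepsilon$ be a small constant times $h^\alpha$, and let the $\eta_c$ be independent uniform signs. At step $n$, set

$$\pi_b=1+\varepsilon\sum_c\eta_c\psi_c,\qquad R_n=\kappa\sum_Qh_QZ_Q\chi_Q+\kappa h\sum_c\big(Z_c'\psi_c+Z_c''\psi_c^2\big).$$

Under the first prior, all the $Z$ variables are independent Laplace. Under the second, their law given $\eta$ is tilted by

$$\prod_c\Big(1+\tfrac14\big(\eta_c\operatorname{sgn}Z_c'-\varepsilon\operatorname{sgn}Z_c''\big)\Big).$$

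Assumption 2 holds. Under either prior, all coefficients are at most $\log^2m$ in absolute value with probability $1-o(1)$. Then $R_n$ has Lipschitz norm $O(\kappa\log^4m)$, so Assumption 1 holds.

**The values differ.** The value $\int R_n$ has mean zero under the first prior. Under the second, its mean is $-\frac14\kappa h\varepsilon\sum_c\int\psi_c^2$, which has magnitude $\approx m^{-r_1}$. Under both, its variance is $O(\sum_Qh_Q^{2+2d})=O(m^{-2r_0})$, which is negligible.

**The data are close.** The sampled pairs $X=(S_n^j,A_n^j)_j$ have the same law under both priors. Given $X$, the observed rewards are a linear image $\Phi Z$. The second prior then tilts by vectors $\beta_c=\frac14(\bar\eta_c,-\varepsilon)$ on the coordinates $(Z_c',Z_c'')$, where

$$\bar\eta_c=\mathbf E[\eta_c\mid X]=\tanh\sum_{j=1}^{N_c}\operatorname{artanh}(\varepsilon\psi_j).$$

Here $N_c$ is the number of samples in leaf $c$, and $\psi_j$ is the value of $\psi_c$ at the $j$-th of them. The vector $\Phi\beta_c$ has entries $\frac14\kappa h(\bar\eta_c\psi_j-\varepsilon\psi_j^2)$ at those samples and is zero elsewhere. We replace each $\beta_c$ by a vector with the same image.

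- If $N_c\le1$, the image is zero, so we use the zero vector.
- If $N_c=2$, then $\bar\eta_c=\varepsilon(\psi_1+\psi_2)+e$ with $e=O(\varepsilon^3)$. The entries are $\frac14\kappa h(\varepsilon\psi_1\psi_2+e\psi_j)$. Let $Q$ be the largest cube of the tree that contains $c$ and no other sample. If $\psi_1\psi_2\ne0$, then $\chi_Q=1$ at both samples. We put $\varepsilon\psi_1\psi_2h/(4h_Q)$ on $Z_Q$ and $e/4$ on $Z_c'$.
- If $N_c\ge3$, we keep $\beta_c$, whose norm is $O(\varepsilon N_c)$.

The new supports are disjoint. For every $\eta$, each cube of the tree has probability equal to its volume. In the second case, if $Q$ has level $i\ge1$, its parent contains a third sample. By Lemma 4, the expected divergence is at most a constant times

$$m^2h^d\Big[\varepsilon^2h^2\Big(\frac1{h_0^2}+\sum_{i\ge1}\frac{mh_{i-1}^d}{h_i^2}\Big)+\varepsilon^6+\varepsilon^2mh^d\Big].$$

Since $d\ge2$, we have $mh_{i-1}^d/h_i^2=O(h_0^{-2})$ and $mh^d=O(h^2/h_0^2)$. Also $\varepsilon^4\le h^2$. The divergence is thus $O(m^{2+2/d}h^{d+2+2\alpha}\log m)=o(1)$. Pinsker's inequality and the method of two priors finish the proof. ∎

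### C.4 Hidden Visitation

We build about $m$ small regions that can be entered only through random gates. A continuous map close to the identity cannot leave such regions empty. So we first fold the state cube onto a tree, in the spirit of Kaufman (1979). We then match moments, as in Lepski et al. (1999).

**Proposition 3.** *If $r_2<r_0$ and $L\ge2n+2$, then $\mathcal E_{\rm est}(m)\gtrsim m^{-r_2}$.*

*Proof.* The hypothesis implies $d_s\ge3$ and $\alpha/d_s<1/2$.

**Folding.** Grow the tree from $[0,1]^{d_s}$ until it first has at least $m$ leaves. Write $o_Q$ for the center of $Q$, and set

$$T_n(s,a)=\kappa\Big(o_{\rm root}+\sum_{Q\ne\rm root}\chi_Q(s)\,(o_Q-o_{{\rm parent}(Q)})\Big).$$

This map has Lipschitz constant $O(\kappa\log^2m)$. From now on, cubes and centers refer to the copy of the tree scaled by $\kappa$. Its leaves have side $g=\Theta(\kappa m^{-1/d_s})$.

The state $S_{n+1}$ equals any given leaf center with probability at least a constant times $1/m$. It always lies on a main diagonal of some cube of the tree. The main diagonals of a cube meet a child only along a main diagonal of that child. Thus, if $S_{n+1}$ is inside leaf $c$, then $y=S_{n+1}-o_c$ satisfies $|y_1|=|y_2|$.

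At least half of the leaves contain $S_{n+1}$ in their interior with probability at most $2/m$. Below, $c$ ranges over only these leaves.

**Gates.** Partition the action cube into bins $b$ of side $1/\lceil1/g\rceil$. For a leaf or bin, let $\varphi$ be an $O(1/g)$-Lipschitz cutoff with values in $[0,1]$. It equals one on the concentric cube of half the side and vanishes outside the concentric cube of three quarters of the side. For $u=1,\dots,n$, set

$$T_{n+u}(s,a)=s+\nu g\sum_{c,b}\zeta^u_{cb}\,\varphi_c(s)\varphi_b(a)\,\mathbf e_1,\qquad\zeta^u_{cb}\in\{0,1\}.$$

For a small constant $\nu<1/(8n)$, these maps are $2$-Lipschitz and keep each state in its leaf.

Let the *room* of $c$ be the ball of radius $\nu g/4$ around $o_c+n\nu g\,\mathbf e_1$. In the room, $|y_1|-|y_2|>(n-1)\nu g$. A trajectory can therefore reach it only if all $n$ gates that it meets are open, meaning $\zeta=1$.

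**The rewarded step.** Choose a smooth $\psi_c$ supported in the room and equal to one on the concentric ball of half the radius. Choose a smooth $\psi_b$ supported in bin $b$, with integral zero, and equal to one on a subcube. Choose nonzero Lipschitz bumps $f_c,f_b\ge0$ supported where $\psi_c=1$ and $\psi_b=1$, with $f_c=1$ at the center of the room. All four are rescalings of fixed functions. At step $2n+1$, set

$$\pi_b(a|s)=1+\varepsilon\sum_{c,b}\eta_{cb}\psi_c(s)\psi_b(a),\qquad R_{2n+1}(s,a)=\nu'g\sum_{c,b}\xi_{cb}f_c(s)f_b(a).$$

Here $\xi_{cb},\eta_{cb}\in\{\pm1\}$, the constant $\nu'$ is small, and $\varepsilon$ is a small constant times $g^\alpha$. Assumptions 1 and 2 hold.

**The priors.** Let $N=\lceil\log^2m\rceil$. Markov's polynomial inequality states that $|F'(0)|\le2N^2\sup_{[0,1]}|F|$ for polynomials of degree at most $N$. Hence the function $x$ is at uniform distance at least $1/(2N^2)$ from the span of $x^2,\dots,x^N$ on $[0,1]$. By the Hahn–Banach and Riesz theorems, there is a random pair $(p,\sigma)\in[0,1]\times\{\pm1\}$ with

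$$\mathbf E[\sigma p]\ge\frac1{2N^2},\qquad\mathbf E[\sigma p^i]=0\quad(2\le i\le N).\tag{8}$$

Draw independent copies $(p_{cu},\sigma_{cu})$. Set $\tau_c=\pm\prod_u\sigma_{cu}$, where the sign distinguishes the two priors. Given these, draw all gates and all pairs $(\xi_{cb},\eta_{cb})$ independently, with

$$\Pr(\zeta^u_{cb}=1)=p_{cu},\qquad\Pr(\xi_{cb}=\xi,\ \eta_{cb}=\eta)=\tfrac14\big(1+\tfrac12\tau_c\,\xi(\eta-\varepsilon)\big).$$

**The values differ.** For a fixed action sequence, $f_c(S_{2n+1})$ equals its value with all gates open, multiplied by the $n$ gate bits that the sequence meets. Let $M_c$ be the mean of $f_c(S_{2n+1})$ with all gates open. A trajectory that is folded to $o_c$ and then takes actions with $\varphi_b=1$ ends at the center of the room. Thus $M_c\gtrsim1/m$.

Since $\mathbf E[\xi_{cb}\mid\tau_c]=-\varepsilon\tau_c/2$, the prior means of $v(\pi_e)$ are

$$\mp\tfrac12\nu'g\,\varepsilon\,(\mathbf E[\sigma p])^n\sum_cM_c\sum_b\int f_b.$$

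Their magnitude is $\gtrsim g^{1+\alpha}\approx m^{-r_2}$. The leaves contribute independent terms of size $O(g/m)$, so the standard deviation is $O(g/\sqrt m)$. This is negligible because $\alpha/d_s<1/2$.

**The data agree.** Let $E$ be the event that each leaf in use receives at most $N$ trajectories, and that no two trajectories in such a leaf use the same bin at all $n$ gates. The first condition fails with probability $o(1)$, by Chernoff's bound. The second fails with probability at most $2m\,g^{nd_a}=O(\kappa^{d_s})$. The event $E$ depends only on the actions before step $2n+1$, which are uniform under both priors.

Fix such actions in $E$. Reveal all gate bits that are met, the actions at step $2n+1$, and every $\xi_{cb}$ that enters a nonzero observed reward. Apart from later uniform actions, these determine the data. Their likelihood factors over leaves, and the factor for leaf $c$ has the form

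$$\mathbf E\Big[\prod_up_{cu}^{\,i_u}(1-p_{cu})^{j_u}\prod_b(U_b+\tau_cU_b')\Big].$$

Here $i_u$ and $j_u$ count the distinct open and closed gates met at stage $u$, so $i_u+j_u\le N$. The numbers $U_b$ and $U_b'$ depend only on the revealed data.

If $\xi_{cb}$ is not revealed, then $U_b'=0$, because $\eta_{cb}$ is uniform. If it is revealed and only one trajectory is in the room, then $U_b'$ is proportional to

$$\sum_{\eta=\pm1}(\eta-\varepsilon)(1+\varepsilon\eta)=0.$$

So the factor can involve $\tau_c$ only if two trajectories reach the room. On $E$, they passed through different open gates at some stage $u$, and hence $i_u\ge2$. Every term with an odd power of $\tau_c$ then contains the factor

$$\mathbf E\big[\sigma_{cu}\,p_{cu}^{\,i_u}(1-p_{cu})^{j_u}\big],$$

which vanishes by (8). Terms with even powers are the same under both priors.

The two data distributions therefore agree on $E$, and their total variation distance is $o(1)$. The method of two priors gives the claim. ∎

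Propositions 1, 2 and 3 give $\mathcal E_{\rm known}\gtrsim m^{-r_0}$ and $\mathcal E_{\rm est}\gtrsim m^{-r}$. Together with Theorem 1, this proves Theorem 2. ∎
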